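\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\def\Z{\mathbb Z}
\def\P{\mathbf P}
\def\E{\mathbf E}
\def\Tr{\operatorname{Tr}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\stat#1{\medskip\noindent{\bf #1.}\ }
\def\pf#1{\medskip\noindent{\it #1.}\ }
\def\done{\hfill$\Box$\medskip}

\begin{document}

\title{Band tails from the CPA equation: The randomly rotated $n$--orbital
model between its mean-field edge and its Lifshitz edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the tail of the density of states above the CPA band in the
$n$-orbital model with randomly rotated site matrices. We work on the infinite
lattice $\Z^d$, with exponentially decaying hopping and bounded site matrices
without upper outliers. For every $E$ between the CPA edge and the true edge,
the fraction of states above $E$ is $\exp(-nI(E)+o(n))$, where $I(E)$ is the
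least action of a localized solution of the site-dependent CPA equation. At a
small distance $\delta$ from a regular CPA edge, and for hopping which connects
the lattice, $I$ is asymptotic to an explicit multiple of $\delta^{(6-d)/4}$ if
$d\le5$ and stays away from zero if $d\ge6$. At the true edge, for a dispersion
with a single non-degenerate maximum, $I$ obeys a Lifshitz law with an explicit
constant. For nearest-neighbour hopping, site levels at least $e^{-n}$ apart and
large $n$, the states at a fixed distance above the CPA edge are localized.
\end{abstract}

\pacs{71.23.An, 71.55.-i, 02.10.Yn}
\maketitle

The spectrum of a disordered lattice is commonly described by two theories
which have little to do with each other \cite{LGP}. Inside the band one uses the
coherent potential approximation (CPA), whose density of states stops at a sharp
edge. The true spectrum goes on beyond this edge. At its far end one uses
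Lifshitz' picture of large and rare regions, which has been made rigorous
\cite{DV,BK}. For the energies in between one has had to rely on
optimal-fluctuation arguments \cite{HL}.

Neu and Speicher \cite{NS1,NS2} found a model for which CPA is exact. As in
Wegner's model \cite{Weg} there are $n$ orbitals per site, but the potential is
an independently rotated copy of one fixed matrix. For $n\to\infty$ these copies
become free, and the Green's function solves the CPA equation. Unlike Wegner's
Gaussian disorder, this disorder can be bounded. The model then has both a CPA
edge and a true edge, and one can ask for a single law which joins the two.

In this letter we find that law. The states which CPA seems to miss are counted
by the CPA equation itself, provided that the coherent potential is allowed to
depend on the site. We first state the results and work out an example. The
proofs follow.

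The Hamiltonian acts on $\ell^2(\Z^d)\otimes\mathbb C^n$ and reads
\begin{equation}\label{H}
H=H_0+H_1,\qquad H_0=K\otimes1,\qquad H_1=\bigoplus_r f_r,\qquad f_r=u_rfu_r^*,
\end{equation}
with independent Haar unitaries $u_r\in U(n)$. The following assumptions hold
throughout. The hopping $K_{rs}=v_{r-s}$ is hermitian and decays exponentially,
and its dispersion $v(q)$ is not constant. We write $v_+$ for the maximum of
$v(q)$ and $\nu$ for its distribution, which has no atoms because $v(q)$ is
analytic. The hermitian matrix $f$ is bounded uniformly in $n$. Its eigenvalue
distribution tends to a law $\mu$ which is not a point mass, and its largest
eigenvalue tends to $b=\max\operatorname{supp}\mu$. We write $\bar\mu$ for the
mean of $\mu$ and put $p=\mu(\{b\})$. Our object is the fraction of states
above $E$,
\begin{equation}
N_n(E)=\E\,\frac1n\sum_{\alpha=1}^n\la0\alpha|\,1_{(E,\infty)}(H)\,|0\alpha\ra .
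\end{equation}

Let $G_0$ and $G_1$ be the Cauchy transforms of $\nu$ and $\mu$. For
$0<t<G_1(b+)$ let $R(t)=G_1^{-1}(t)-1/t$ be the $R$-transform of $\mu$, and
continue it by $R(t)=b-1/t$ for larger $t$. The limiting density of states is
the free convolution $\varrho=\nu\boxplus\mu$ \cite{NS1,NS2}. We call
$E_c=\max\operatorname{supp}\varrho$ the CPA edge and $E_*=v_++b$ the true
edge. For $E>E_c$, the Green's function $g=\int d\varrho(\lambda)/(E-\lambda)$
and the coherent potential $\Sigma$ are real, and
\begin{equation}\label{cpa}
\Sigma=R(g),\qquad g=\Gamma_{00},\qquad \Gamma=(E-\Sigma-K)^{-1}>0 .
\end{equation}

We now let the coherent potential vary. Functions on the lattice are regarded as
diagonal operators, and we put $Q(x)=(E-K-x)^{-1}$. A {\it profile} is a
summable function $w\ge0$ such that $\sup_r(\Sigma+w_r)<b$ and the spectrum of
$K+\Sigma+w$ lies strictly below $E$. Its {\it action} is
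\begin{equation}\label{A}
A(w)=\sum_r\big[j(\Sigma+w_r)-j(\Sigma)\big]+\log\det(1-\Gamma w),
\end{equation}
where
\begin{equation}\label{j}
j(y)=\sup_{\omega>b}\int\log\frac{\omega-\lambda}{\omega-y}\,d\mu(\lambda),
\qquad y\le b .
\end{equation}
On $(\bar\mu,b)$ the derivative $t(y)=j'(y)$ is the inverse function of $R$.
The stationary points of $A$ are therefore the solutions of the site-dependent
CPA equation
\begin{equation}\label{inst}
\Sigma+w_r=R\big(Q(\Sigma+w)_{rr}\big)\qquad\text{for all }r .
\end{equation}
The solution $w=0$ is the usual CPA. Any other profile which solves
(\ref{inst}) will be called an {\it instanton}.

\stat{Theorem 1}{\it One has $E_c<E_*$. For every $E\in(E_c,E_*)$ there is an
instanton of least action, and
\begin{equation}
\lim_{n\to\infty}\frac1n\log N_n(E)=-I(E),\qquad
I(E)=\min\{A(w):\ w\text{ an instanton}\}.
\end{equation}
The function $I$ is finite, positive and continuous. It is also given by
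\begin{equation}\label{mm}
I(E)=\inf_{w:\,A(w)<0}\ \max_{0\le s\le1}A(sw),
\end{equation}
where $w$ runs over profiles.}\medskip

The lower tail is obtained by applying this to $-H$, if $-f$ satisfies our
assumptions.

We call the CPA edge {\it regular} if, as $E\downarrow E_c$, the limit of
$E-\Sigma$ exceeds $v_+$ and the limit of $\Sigma+1/g$ exceeds $b$. This is the
usual square-root edge. We shall see that it occurs whenever $d\le4$ and
$G_1(b+)=\infty$, for instance for alloys with finitely many components. It
occurs in every dimension if $\mu$ is uniform on a long enough interval. At a
regular edge we evaluate, at $E=E_c$,
\begin{equation}\label{coef}
\chi=(\Gamma^2)_{00},\qquad \kappa=(\Gamma^3)_{00}-\tfrac12t''(\Sigma),\qquad
D_{ik}=\tfrac12\sum_rr_ir_k|\Gamma_{0r}|^2 .
\end{equation}
Let $S_d$ be the Sobolev constant
$\inf\int_{\mathbb R^d}(|\nabla\phi|^2+\phi^2)/\|\phi\|_3^2$.

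\stat{Theorem 2}{\it Suppose that the CPA edge is regular and that the $r$ with
$v_r\ne0$ generate $\Z^d$. Then $\kappa>0$. For $d\le5$,
\begin{equation}\label{edge}
I(E_c+\delta)\sim\frac{S_d^3\sqrt{\det D}}{6\kappa^2}\,
(4\kappa\chi\delta)^{(6-d)/4}\qquad(\delta\downarrow0).
\end{equation}
For $d\ge6$, $I$ is bounded below by a positive constant on
$(E_c,E_*)$.}\medskip

Thus six is the upper critical dimension of the CPA edge: from there on the tail
exponent starts with a jump. At the other end of the tail the same function
takes the Lifshitz form.

\stat{Theorem 3}{\it Suppose that $v(q)$ attains its maximum at a single point
$q_0$, and that $v(q_0+q)=v_+-q\cdot Wq+O(|q|^3)$ with $W$ positive definite.
Let $\mathsf v_d$ be the volume of the unit ball and $\lambda_d$ its lowest
Dirichlet eigenvalue. Then, as $\eps\downarrow0$,
\begin{equation}\label{lif}
I(E_*-\eps)\sim(1-p)\,V_\eps\log\frac1\eps,\qquad
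V_\eps=\mathsf v_d\sqrt{\det W}\,(\lambda_d/\eps)^{d/2}.
\end{equation}}

Finally, the tail states are localized, although the disorder does not move a
single on-site level. The spacing condition in the next theorem can be met for
every $\mu$.

\stat{Theorem 4}{\it Let $K$ be a non-zero multiple of the nearest-neighbour
adjacency operator, and let the $n$ eigenvalues of $f$ be at least $e^{-n}$
apart. Fix $E_1>E_c$. For all large $n$, the spectrum of $H$ in $[E_1,\infty)$
is almost surely pure point, with exponentially decaying
eigenfunctions.}\medskip

Let us place these results. The exponent $(6-d)/4$ was predicted by Lamacraft
and Simons \cite{LS} for the states below the mean-field gap of a
superconductor, by a non-rigorous supersymmetric calculation. The idea that
inhomogeneous saddle points describe tails belongs to their work and to
\cite{HL}. In one dimension, Sodin \cite{Sod} has analysed the edge of random
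band matrices, and Fyodorov \cite{Fyo} has recently computed the density of
states of a many-channel white-noise operator, including its tail. Large
deviations of the top eigenvalue are known for mean-field matrices: a sum of two
rotated matrices \cite{GM2}, matrices with a variance profile \cite{DGH}, and
polynomials in Gaussian matrices \cite{GHR}. Our finite-volume Lemmas 4 and 5
follow the strategy of that literature. It consists of tilting by a spherical
integral \cite{GH}, restricting the integral, and a continuity argument for the
lower bound \cite{CDG,DGH}. The link between $j$ and $R$ is from \cite{GM1}.
What is new here is the infinite lattice, where the dimension enters and the
optimal fluctuation might spread out or escape. We control it by a convexity
property of the CPA equation, combined with the mountain-pass and
concentration-compactness ideas of \cite{AR}. We know of no earlier rigorous
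formula for a whole band tail, from a mean-field edge to a Lifshitz edge, in
dimension $d\ge2$.

As an illustration we take the binary chain of \cite{NS1}, with $v(q)=\cos q$
and $\mu=\frac12(\delta_{-1/2}+\delta_{1/2})$. Its CPA band ends at
$E_c=\sqrt2$, while $E_*=3/2$. Here $j(y)=-\frac12\log(1-4y^2)$. At the CPA edge
$\Sigma=1/\sqrt8$ and $|\Gamma_{0r}|^2=8\cdot2^{-|r|}$, and one finds $\chi=24$,
$D=48$ and $\kappa=96\sqrt2$. The optimizer $\frac32\cosh^{-2}(y/2)$ gives
$S_1^3=36/5$. Hence
\begin{equation}
I(\sqrt2+\delta)\sim\frac{288}5\,2^{1/8}\,\delta^{5/4},\qquad
I(\tfrac32-\eps)\sim\frac{\pi}{\sqrt{8\eps}}\,\log\frac1\eps .
\end{equation}

\medskip
We turn to the proofs. Constants $c,C>0$ never depend on $n$. By adding $o(1)$
to $f$ we may assume that its largest eigenvalue equals $b$; this is harmless
because $I$ will turn out to be continuous. Let $[a,b]$ contain the spectrum of
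$f$ for all $n$.

We begin with a single site. The function $\sigma(\omega)=\omega-1/G_1(\omega)$
has the Nevanlinna form $\bar\mu+\int d\tau(\lambda)/(\omega-\lambda)$, with a
non-zero positive measure $\tau$ on $(-\infty,b]$. So it is decreasing and
strictly convex for $\omega>b$. For $\bar\mu<y<b$ let $\omega(y)$ be its
inverse, continued by the constant $b$ for $y\ge\sigma(b+)$. Then $\omega(y)$ is
convex, and it is analytic with $\omega''>0$ wherever $\omega(y)>b$. The
$\omega$-derivative of the integral in (\ref{j}) has the sign of
$\sigma(\omega)-y$. Hence $j=0$ for $y\le\bar\mu$, while for $\bar\mu<y<b$
\begin{equation}\label{tj}
t(y)=j'(y)=\frac1{\omega(y)-y},\qquad
j(y)=\log t(y)+\int\log(\omega(y)-\lambda)\,d\mu(\lambda).
\end{equation}
Thus $t$ increases continuously from $0$ to $\infty$, its inverse is $R$, and
$b-R(t)\le1/t$. Moreover $j(b)=\infty$ and
\begin{equation}\label{jb}
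j(b-y)\sim(1-p)\log(1/y)\qquad(y\downarrow0).
\end{equation}
For the lower bound take $\omega=b+y$ in (\ref{j}). For the upper bound note
that the ratio there is at most $\max(1,(b-\lambda)/y)$.

If $e$ is uniform on the unit sphere of $\mathbb C^n$, a Gaussian integral in
polar coordinates gives $\E\la e,(\omega-f)e\ra^{-n}=1/\det(\omega-f)$ for
$\omega>b$. By Markov's inequality,
\begin{equation}\label{cher}
\limsup_n\frac1n\log\P\big(\la e,fe\ra\ge y\big)\le-j(y).
\end{equation}

Next we collect what we need about the homogeneous CPA. We use the subordination
theorem \cite{Bia}. If $h_0,h_1$ are free with laws $\nu,\mu$, there are analytic
self-maps $\omega_0,\omega_1$ of the upper half-plane such that the conditional
expectation of $(z-h_0-h_1)^{-1}$ given $h_i$ is $(\omega_i(z)-h_i)^{-1}$. They
satisfy $\omega_0+\omega_1=z+1/G(z)$, where $G$ is the Cauchy transform of
$\varrho$. By this identity their imaginary parts vanish on $(E_c,\infty)$, so
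they extend across it by reflection, with positive derivatives. Since
$G_i=G\circ\omega_i^{-1}$ is then analytic and real along the image, we have
$\omega_0>v_+$ and $\omega_1>b$ there. This gives (\ref{cpa}), with
$\omega_0=E-\Sigma$ and $\omega_1=\Sigma+1/g=\omega(\Sigma)$. Differentiating
$t(\Sigma)=g=G_0(E-\Sigma)$ and using $g'<0$, we obtain the stability condition
\begin{equation}\label{m}
m^2:=t'(\Sigma)-\sum_r|\Gamma_{0r}|^2>0\qquad(E>E_c).
\end{equation}

To see that $E_c<E_*$, let $P_i$ be the spectral projection of $h_i$ on the top
$\eps$-window of its spectrum. For small $\eps$ the two traces add up to less
than $1$, so freeness gives $\|P_0P_1\|<1$ \cite[Example 3.6.7]{VDN}. Then
$h_0+h_1\le E_*-\eps(2-P_0-P_1)\le E_*-\eps(1-\|P_0P_1\|)$.

It follows that $g$ stays bounded as $E\downarrow E_c$. Otherwise
$\omega_0\to v_+$ and $\omega_1\to b$, which would give $E_c=E_*$. If
$G_1(b+)=\infty$, the limit of $\omega_1$ therefore exceeds $b$, and (\ref{m})
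bounds $\int d\nu/(\omega_0-\lambda)^2$ by $1/R'(g)\le C$. For $d\le4$ this
integral diverges at $v_+$, so the edge is regular. In any dimension,
$\omega_0\to v_+$ would force $\int d\nu/(v_+-\lambda)^2\le1/R'(G_0(v_+))$. The
left side exceeds $G_0(v_+)^2$, whereas $R'(t)\to t^{-2}$ for a uniform law of
growing width. This proves both claims on regular edges.

We shall also use the model on the torus $\Lambda=(\Z/L\Z)^d$, with the same
dispersion. There $\nu$ is replaced by a discrete law $\nu_L$, and (\ref{cpa}),
(\ref{A}), (\ref{inst}) and (\ref{m}) carry over. We drop the index $L$ when the
setting is clear. Let $E>E_c$. The inverse $G_0^{-1}(t)+R(t)$ of $G$ has a
negative derivative on $(0,g]$. The Cauchy transform of $\nu_L$ converges to
$G_0$ analytically off $[\min v,v_+]$, including at infinity. So the same is true
of the derivative on large tori, and the torus Green's function continues
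analytically down to $E$. Hence $E$ lies above the CPA edge of every large
torus. Moreover $\Sigma$, $g$, $m$ and the entries of $\Gamma$ converge to their
values on $\Z^d$, locally uniformly in $E$.

The convexity mentioned above is the following. Put
\begin{equation}\label{Psi}
\Psi_r(x)=\frac1{t(x_r)}-\frac1{Q(x)_{rr}}
=\omega(x_r)-x_r-\min_{\psi:\,\psi_r=1}\la\psi,(E-K-x)\psi\ra .
\end{equation}
A minimum of affine functions is concave, so each $\Psi_r$ is convex in $x$.
Equation (\ref{inst}) says that all $\Psi_r(\Sigma+w)$ vanish, and
\begin{equation}\label{dA}
\partial A/\partial w_r=t(x_r)-Q(x)_{rr}=-t(x_r)\,Q(x)_{rr}\,\Psi_r(x),
\qquad x=\Sigma+w .
\end{equation}
For a constant $x=y$ we write $\Psi(y)$. Then $\Psi(\Sigma)=0$ and
$\Psi'(\Sigma)=-m^2/g^2<0$, so $\Psi(y)>0$ for $\bar\mu<y<\Sigma$.

\stat{Lemma 1}{\it Let $w$ be an instanton on $\Z^d$ or on a torus. There is
$s_1>1$ such that $\sup_r(\Sigma+s_1w_r)<b$ and $E$ is the top eigenvalue of
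$K+\Sigma+s_1w$. The function $A(sw)$ increases on $[0,1]$ and decreases to
$-\infty$ on $[1,s_1)$. Furthermore
\begin{equation}\label{ar}
A(w)=\sum_ra_r,\qquad
a_r=w_r\int_0^1\big[t(\Sigma+sw_r)-Q(\Sigma+sw)_{rr}\big]ds\ \ge\ c\,w_r^3,
\end{equation}
with $c$ uniform for large $L$ and for $E$ in compact subsets of
$(E_c,\infty)$.}

\pf{Proof}Let $s_1$ be the supremum of the $s$ for which $sw$ is a profile. The
convex function $s\mapsto\Psi_r(\Sigma+sw)$ vanishes at $0$ and $1$. By
(\ref{Psi}), for $0\le s\le1$,
\[
-\Psi_r(\Sigma+sw)\ge(1-s)\,\omega(\Sigma)+s\,\omega(\Sigma+w_r)
-\omega(\Sigma+sw_r)\ge0 .
\]
Since $\omega''>0$ near $\Sigma$ and $w_r\le b-\Sigma$, the middle expression is
at least $cw_r^2$ for $\frac14\le s\le\frac12$. Both $t(\Sigma+sw_r)$ and
$Q(\Sigma+sw)_{rr}$ are at least $g$. Thus (\ref{dA}) gives (\ref{ar}) and the
monotonicity on $[0,1]$.

For $1<s<s_1$, convexity gives $\Psi_r(\Sigma+sw)\ge cw_r^2(s-1)$, so $A(sw)$
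decreases. Take $r$ with maximal $w_r$. Since $1/t\ge\Psi_r$, the number
$t(\Sigma+sw_r)$ stays bounded as $s\uparrow s_1$, and so $\Sigma+s_1w_r<b$. It
must then be the spectrum which reaches $E$ at $s_1$. As $w$ is compact, $E$ is
an eigenvalue, and the determinant in (\ref{A}) tends to zero.\done

We now construct an instanton on the torus. Call $E$ {\it allowed} if it lies
above the CPA edge of the torus and below $b+\max\operatorname{spec}K$, and if
$E-b\notin\operatorname{spec}K$. For large $L$ this excludes only finitely many
points of a given compact subset of $(E_c,E_*)$. Put $X=[a,b]^\Lambda$ and
${\cal D}=\{x\in X:K+x<E\}$. On $\cal D$ define
\begin{equation}
F_E(x)=\sum_rj(x_r)+\log\det(E-K-x),\qquad T(x)_r=R\big(Q(x)_{rr}\big).
\end{equation}
Then $A(w)=F_E(\Sigma+w)-F_E(\Sigma)$, and
\begin{equation}\label{logpot}
F_E(\Sigma)=|\Lambda|\int\log(E-\lambda)\,d\varrho(\lambda).
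\end{equation}
Indeed, both sides have the $E$-derivative $|\Lambda|g$, and both equal
$|\Lambda|\log E+o(1)$ at infinity.

Let $U$ be the set of $x\in\cal D$ whose iterates under $T$ stay in $\cal D$ and
converge to $\Sigma$. The derivative of $T$ at $\Sigma$ is the matrix
$|\Gamma_{rs}|^2/t'(\Sigma)$, a strict contraction by (\ref{m}). So $U$ is an
open neighbourhood of $\Sigma$ in $X$. Let $\partial U$ be its boundary in $X$.

\stat{Lemma 2}{\it For allowed $E$, the set $\partial U$ is a non-empty compact
subset of $\cal D$, and $F_E\ge F_E(\Sigma)$ on $U$. The number
$c_L(E)=\min_{\partial U}F_E-F_E(\Sigma)$ is the action of an instanton on the
torus.}

\pf{Proof}Suppose that $x$ and $y=T(x)$ lie in $\cal D$. Concavity of $\log\det$
gives
\[
F_E(y)-F_E(x)\le\sum_r\Big(\big[j(y_r)-Q(x)_{rr}y_r\big]
-\big[j(x_r)-Q(x)_{rr}x_r\big]\Big).
\]
The point $y_r$ is the unique minimizer of the bracket. Hence $T$ lowers $F_E$
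strictly, except at its fixed points. In particular $F_E\ge F_E(\Sigma)$ on $U$.

Suppose that $x^k\in U$ converge to $x\notin\cal D$. Along a subsequence, the
top eigenvectors of $K+x^k$ converge to a unit vector $\psi$ with
$(K+x)\psi=E\psi$. Wherever $\psi_r\ne0$ we have $Q(x^k)_{rr}\to\infty$, hence
$T(x^k)_r\to b$. Since $T(x^k)\in\cal D$, this gives
$\la\psi,(K+b)\psi\ra\le E=\la\psi,(K+x)\psi\ra$. Thus $(b-x)\psi=0$ and
$K\psi=(E-b)\psi$, which is excluded. So the closure of $U$ lies in $\cal D$.
The boundary is not empty, because $X$ is connected and the constant $b$ is not
in $\cal D$.

By continuity and the definition of $U$, the map $T$ sends $\partial U$ into
itself. The lower semicontinuous function $F_E$ has a minimizer $x$ on
$\partial U$, and this must be a fixed point other than $\Sigma$. Let
$y=\min_rx_r>\bar\mu$. Since $T$ is monotone, $y\ge R(G_0(E-y))$, that is,
$\Psi(y)\le0$. Hence $y\ge\Sigma$, and $x-\Sigma$ is an instanton.\done

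The next lemma is the passage to the infinite lattice. From here on we take
(\ref{mm}) as the definition of $I$.

\stat{Lemma 3}{\it Let $E\in(E_c,E_*)$. Then $I(E)$ is the least action of an
instanton on $\Z^d$, and $c_L(E_L)\to I(E)$ for all allowed $E_L\to E$. The
function $I$ is finite, positive and continuous.}

\pf{Proof}Raise $w$ uniformly on a large cube. Since $E<E_*$, the determinant in
(\ref{A}) vanishes before $\Sigma+w$ reaches $b$. So there are profiles with
$A(w)<0$, and $I(E)<\infty$.

Take any such profile and restrict it to the torus, viewed as a cube centred at
$0$. Then $\sqrt w\,\Gamma\sqrt w$ converges in trace norm as $L\to\infty$, so
the torus action of $sw$ converges to $A(sw)$ uniformly in $s\in[0,1]$. By Lemma
2 the segment $\Sigma+sw$ ends outside $U$, and hence meets $\partial U$. This
proves $\limsup c_L(E_L)\le I(E)$. By Lemma 1, $I(E)\le A(w)$ for every
instanton on $\Z^d$. It remains to find one with $A(w)\le\liminf c_L(E_L)$.

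Let $w^L$ be the instantons of Lemma 2, along a subsequence which realizes the
lower limit, and put $x=\Sigma+w^L$. By (\ref{ar}) the norms $\|w^L\|_3$ are
bounded. Hence $B=\{r:w^L_r>(E-\Sigma-v_+)/2\}$ has a bounded number of points.

We claim that $\|Q(x)\|$ is bounded. Otherwise, along a subsequence, there are
unit vectors with $(E_L-K-x)\psi=\eta\psi$ and $\eta\downarrow0$. Then
\[
\psi=\big(E_L-\eta-K-\Sigma-w^L1_{B^c}\big)^{-1}w^L1_B\,\psi .
\]
The inverted operator is uniformly positive, so its inverse decays exponentially
by the Combes--Thomas estimate \cite{AW}. Thus, up to an arbitrarily small error
in norm, $\psi$ is carried by a bounded number of sites. Now
$b-x_r\le1/Q(x)_{rr}\le\eta/|\psi_r|^2$. So $(b-x)\psi$ tends to zero uniformly,
and hence in norm. It follows that $(K+b-E)\psi\to0$. For every $\delta>0$ we
get, uniformly in $r$,
\[
|\psi_r|\le\nu_L\big([E-b-\delta,E-b+\delta]\big)^{1/2}+o(1).
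\]
As $\nu$ has no atoms, $\sup_r|\psi_r|\to0$. This contradicts the concentration
of $\psi$ on boundedly many sites, and the claim follows.

The identity $Q=\Gamma+\Gamma w\Gamma+\Gamma wQw\Gamma$ now yields, for $w=w^L$,
\begin{equation}\label{sub}
w_r=R(Q_{rr})-R(g),\qquad
0\le Q_{rr}-g\le\sum_s|\Gamma_{rs}|^2(w_s+Cw_s^2).
\end{equation}
By (\ref{m}), $R'(g)\sum_s|\Gamma_{rs}|^2<1$. Hence $\sup_rw^L_r$ cannot tend to
zero. Translate the maximum to the origin and pass to a pointwise limit
$w\in\ell^3$, $w\ne0$. The operators $E_L-K-\Sigma-sw^L$, $0\le s\le1$, are
uniformly positive and converge strongly, so the entries of their inverses
converge. Therefore $w$ satisfies (\ref{inst}) and (\ref{sub}). It also
satisfies the two strict inequalities required of a profile, because $Q$ is
bounded.

Since $w_r\to0$ at infinity, (\ref{sub}) gives $w\le k*w+h$ with non-negative
$k,h\in\ell^1$ and $\|k\|_1<1$. Iteration shows that $w\in\ell^1$. So $w$ is an
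instanton, and Fatou's lemma in (\ref{ar}) gives $A(w)\le\liminf c_L(E_L)$.

Positivity of $I$ follows from (\ref{ar}). Continuity follows by a diagonal
argument, because $c_L(E_L)\to I(E)$ for every allowed sequence.\done

We come to the probabilistic part. Fix a torus and let $\lambda_L$ be the top
eigenvalue of $H$ on it. The $f_r$ are asymptotically free \cite{Voi}, and a
centred polynomial in $K$ has zero diagonal. Hence $H_0$ and $H_1$ are
asymptotically free, as in \cite{NS2}. For a Lipschitz function $h$, translation
invariance then identifies the limits of the means of
\begin{equation}\label{bulk}
\frac1n\Tr h(H)_{rr}\quad\text{and}\quad\frac1n\Tr f_r\,h(H)_{rr}
\end{equation}
with the traces of $h(h_0+h_1)$ and $h_1h(h_0+h_1)$. If
$h(\lambda)=1/(E-\lambda)$ on the support of $\varrho$, these limits are $g$ and
$\omega_1g-1=\Sigma g$. A function on $U(n)^\Lambda$ which is $1$-Lipschitz for
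the Hilbert--Schmidt metric deviates by $\delta$ from its mean with probability
at most $2e^{-cn\delta^2}$ \cite{MM}. The quantities (\ref{bulk}) have Lipschitz
constant $O(n^{-1/2})$. So a fixed deviation from their limits has probability
at most $e^{-cn^2}$ for large $n$.

For $\phi=(\phi_r)\in(\mathbb C^n)^\Lambda$ put
$x_r(\phi)=\la\phi_r,f_r\phi_r\ra/|\phi_r|^2$. Then
\begin{equation}\label{key}
\la\phi,H\phi\ra=\la\phi,(K+x(\phi))\phi\ra .
\end{equation}
For fixed $\phi$ the $x_r(\phi)$ are independent copies of $\la e,fe\ra$,
whatever $\phi$ is. We normalize Lebesgue measure by
$\int e^{-n|\phi|^2}d\phi=1$.

\stat{Lemma 4}{\it For allowed $E$ and $\eps>0$,
$\limsup_n\frac1n\log\P(\lambda_L>E+\eps)\le-c_L(E)$.}

\pf{Proof}Let ${\cal B}\subset\cal D$ be the closed $\delta$-neighbourhood of
$\partial U$ in $X$, with $\delta$ small, and put
\[
Z=\int1_{\cal B}(x(\phi))\,e^{-n\la\phi,(E-H)\phi\ra}d\phi .
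\]
By (\ref{key}) and Fubini's theorem,
$\E Z=\E[1_{\cal B}(x)\det(E-K-x)^{-n}]$, where $x$ has independent components
distributed as $\la e,fe\ra$. Covering $\cal B$ by small cubes and using
(\ref{cher}), we get $\E Z\le\exp(-n\min_{\cal B}F_E+o(n))$.

Choose $E'<E$ above the CPA edge of the torus and put $\tilde H=\min(H,E')$. We
discard an event of probability $e^{-cn^2}$. By (\ref{bulk}) and (\ref{logpot})
we may then assume that $\det(E-\tilde H)\le e^{n(F_E(\Sigma)+\delta)}$. We may
also assume that, for the complex Gaussian vector with covariance
$(n(E-\tilde H))^{-1}$, the means of $|\phi_r|^2$ and $\la\phi_r,f_r\phi_r\ra$
are as close as we wish to $g$ and $\Sigma g$. Their variances are $O(1/n)$, and
so is the variance of the component of $\phi$ along any given unit vector.

Suppose now that $\lambda_L>E+\eps$, with unit eigenvector $\psi$. Let $\phi'$ be
the part of the Gaussian vector orthogonal to $\psi$. With Gaussian probability
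at least $\frac12$ we have $x(\phi')\in U$, and each $\phi'_r$ is at distance at
least $\sqrt g/2$ from $\mathbb C\psi_r$. For such $\phi'$ and
$\phi=\phi'+z\psi$, the map $z\mapsto x(\phi)$ has a bounded Lipschitz constant.
Moreover
\[
\la\phi,(E-H)\phi\ra\le\la\phi',(E-\tilde H)\phi'\ra-\eps|z|^2 .
\]
For large $|z|$ this is negative, so that $x(\phi)\notin\cal D$ by (\ref{key}).
Hence $x(\phi)\in\partial U$ for some $z$, and $x(\phi)\in\cal B$ on a disc of
radius $c\delta$ around it. Integrating over this disc and over $\phi'$ gives
\[
Z\ge c\delta^2/\det(E-\tilde H)\ge c\delta^2e^{-n(F_E(\Sigma)+\delta)} .
\]
Apply Markov's inequality and let $\delta\to0$, using the lower semicontinuity
of $F_E$.\done

\stat{Lemma 5}{\it Let $E$ lie above the CPA edge of the torus. Let $w\ge0$
satisfy $\Sigma+w<b$, and let $E$ be the top eigenvalue of $K+\Sigma+w$. Put
$A_+=\sup_{0\le s<1}A(sw)$. Then
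$\liminf_n\frac1n\log\P(\lambda_L\ge E-\eps)\ge-A_+$ for every $\eps>0$.}

\pf{Proof}Since $A_+\ge0$, we need only consider those $n$ for which
$\P(\lambda_L\ge E-\eps)\le\frac14$. We follow a path of pairs $(E',x)$. First
$E'$ decreases from a large value to $E$, with $x=\Sigma(E')$. Then $E'=E$ and
$x=\Sigma+sw$, where $s$ increases from $0$ to a value slightly below $1$. The
two end points are fixed in terms of $\eps$. Along the path
$F_{E'}(x)-F_{E'}(\Sigma(E'))\le A_+$.

With each pair we associate a modified ensemble. Fix a small $\eta>0$ and put
\[
t_r=t(x_r),\qquad \hat\omega_r=\max(\omega(x_r),b+\eta),\qquad
\beta_r=\big(1-G_1(\hat\omega_r)/t_r\big)^{1/2}.
\]
Let $e_+$ be a unit top eigenvector of $f$. With independent standard complex
Gaussian vectors $\xi$ and $\xi^{(r)}$, set
\[
\phi=\big(n(E'-K-x)\big)^{-1/2}\xi,\qquad
\zeta_r=\big(nt_r(\hat\omega_r-f)\big)^{-1/2}\xi^{(r)}+\beta_re_+ .
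\]
Given these, choose the $u_r$ independently and uniformly among the unitaries
which map $\zeta_r/|\zeta_r|$ to $\phi_r/|\phi_r|$. If instead
$\zeta_r=\xi^{(r)}/\sqrt n$, this rule produces Haar unitaries independent of
$\phi$, that is, the original ensemble.

By the law of large numbers, $|\phi|^2\to\Tr(E'-K-x)^{-1}$, $|\zeta_r|\to1$, and
\[
x_r(\phi)\to\hat\omega_r-1/t_r-\beta_r^2(\hat\omega_r-b)=x_r+O(\eta).
\]
The density of the law of $\zeta_r$ relative to that of $\xi^{(r)}/\sqrt n$ is
$\det(t_r(\hat\omega_r-f))\exp(n|\zeta_r|^2-|\xi^{(r)}|^2)$. By (\ref{tj}) it is
typically $\exp n(j(x_r)+o_\eta(1))$. Here $o_\eta(1)$ tends to zero with
$\eta$, uniformly on the path. Now use (\ref{key}). Off an event of vanishing
probability, the law of $(\phi,u)$ is bounded by
\[
e^{n(F_{E'}(x)+o_\eta(1))}\,e^{-n\la\phi,(E'+\eta-H)\phi\ra}\,d\phi\,d\P(u).
\]
If $\lambda_L\le E$, the $\phi$-integral gives $1/\det(E'+\eta-H)$. This is
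always at most $\eta^{-n|\Lambda|}$. By (\ref{bulk}) and (\ref{logpot}) it is at
most $e^{-nF_{E'}(\Sigma(E'))}$, except on an event of $\P$-probability
$e^{-cn^2}$. So the modified law $\P'$ satisfies
\begin{equation}\label{tilt}
\P'(E-\eps\le\lambda_L\le E)\le
e^{n(A_++o_\eta(1))}\,\P(\lambda_L\ge E-\eps)+o(1).
\end{equation}

We couple the ensembles by using the same Gaussian vectors for all of them. Put
the original ensemble in front of the first one. It is close to it, since
$\beta_r=0$ and $t_r(\hat\omega_r-f)=1+O(1/E')$ for large $E'$. Choose $M$ points
on the path, with $M$ independent of $n$, such that the directions of $\phi_r$
and $\zeta_r$ change by at most $c\eps$ in each step, with probability tending
to one. A unit vector $y$ can be mapped to a unit vector $y'$ by a unitary at
distance $|y-y'|$ from the identity. Multiplying $u_r$ on both sides by such
unitaries carries each ensemble into the next. For small $c$, each step changes
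$H$ by at most $\eps$ in norm.

In the original ensemble $\lambda_L<E-\eps$ with probability at least $\frac34$.
In the last one $\la\phi,(E-H)\phi\ra\to|\Lambda|+O(\eta)$, while the limit of
$|\phi|^2$ exceeds $2|\Lambda|/\eps$ if $s$ is close enough to $1$. So there
$\lambda_L\ge E-\eps$ with probability tending to one. When $\lambda_L$ first
reaches $E-\eps$, it is at most $E$. For one of the $M$ ensembles the left side
of (\ref{tilt}) is therefore at least $1/(2M)$. Let $n\to\infty$ and then
$\eta\to0$.\done

\pf{Proof of Theorem 1}We first show that, for $\eps>0$ and all large $L$,
\begin{equation}\label{ims}
(Cn)^{-1}\P(\lambda_L>E+\eps)\le N_n(E)\le C\,\P(\lambda_L>E-\eps),
\end{equation}
where $C$ depends on $L$ and $\eps$. Truncating $v_r$ changes the operators
arbitrarily little in norm, so we may assume a finite range. Let $\theta_y$ be
the $\ell^2$-normalized indicator of the translate $y+\Lambda_0$ of a large cube.
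Then $\sum_y\theta_y^2=1$ and $\|H-\sum_y\theta_yH\theta_y\|\le\eps/4$, both on
$\Z^d$ and on large tori.

Call a translate bad if the restriction of $H$ to it has an eigenvalue above
$E'$, and let $\pi(E')$ be the probability of this. On vectors which vanish on
all bad cubes, $H\le E'+\eps/4$. By the min-max principle in large volumes,
\[
N_n(E'+\eps/4)\le|\Lambda_0|\,\pi(E'),\qquad
\P(\lambda_L>E'+\eps/4)\le L^d\pi(E').
\]
Conversely $\pi(E')\le\P(\lambda_L>E')$. Also $\pi(E')\le CnN_n(E'-\eps/4)$, as
one sees by taking a trial vector in each bad cube of a well separated periodic
array. These four inequalities give (\ref{ims}).

Take allowed energies $E_L\to E-3\eps$. Lemmas 3 and 4 and (\ref{ims}) give
$\limsup\frac1n\log N_n(E)\le-I(E-3\eps)$.

For the other direction, take an instanton $w$ of least action at the energy
$E+3\eps$ and restrict it to a large torus. As in Lemma 3, the determinants
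$\det(1-s\Gamma w)$ converge locally uniformly in $s$, and their first zeros
$s_1^L$ converge to $s_1$. By Lemma 1 we can apply Lemma 5 to $s_1^Lw$, and
$A_+\to A(w)$. Hence $\liminf\frac1n\log N_n(E)\ge-I(E+3\eps)$. Let $\eps\to0$.
The remaining assertions are contained in Lemma 3.\done

For the two asymptotic laws we need to pass to the continuum. For
$\psi\in\ell^2(\Z^d)$ let $\tilde\psi$ be the function on $\mathbb R^d$ given by
the same Fourier integral over the Brillouin zone. By Plancherel's theorem,
$\|\tilde\psi\|_{L^2}=\|\psi\|_2$ and
\begin{equation}\label{ext}
\|\tilde\psi(\cdot+y)-\psi\|_{\ell^2}\le C\|\nabla\psi\|_2,\qquad y\in[0,1]^d,
\end{equation}
where $\nabla$ is the lattice gradient.

\pf{Proof of Theorem 2}At a regular edge, $h(y,E)=t(y)-G_0(E-y)$ is analytic
near $(\Sigma_c,E_c)$, where $\Sigma_c=\Sigma(E_c)$. Its $y$-derivative $m^2$
vanishes there. Otherwise the implicit function theorem would continue $G$
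analytically through $E_c$. Since $h=-tG_0\Psi$, we find at this point
$2\kappa=-\partial_y^2h=g^2\Psi''\ge g^2\omega''>0$. Also $\partial_Eh=\chi$.
The equation $h=0$ at $E=E_c+\delta$ then gives
$\kappa(\Sigma-\Sigma_c)^2\sim\chi\delta$, and hence
\begin{equation}\label{m4}
m^4\sim4\kappa\chi\delta .
\end{equation}

Up to the edge, $\Gamma$ is bounded and decays exponentially. We expand
(\ref{A}) in powers of $w$, using $\Tr(\Gamma w)^k\le\|\Gamma\|^k\|w\|_k^k$. The
linear terms cancel. The quadratic term is $\frac12{\cal E}(w)$, with
\[
{\cal E}(w)=m^2\|w\|_2^2+\frac12\sum_{r,s}|\Gamma_{rs}|^2(w_r-w_s)^2
\ge c\|\nabla w\|_2^2 .
\]
The inequality holds because the $r$ with $\Gamma_{0r}\ne0$ generate $\Z^d$;
otherwise $\Gamma^{-1}$ would be supported on a proper sublattice too. By
H\"older's inequality, $\Tr(\Gamma w)^3$ differs from $(\Gamma^3)_{00}\|w\|_3^3$
by at most
\[
C\|\nabla w\|_3\|w\|_3^2\le C{\cal E}(w)^{1/2}\|w\|_3^2
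\le C\|w\|_3^{1/2}\big({\cal E}(w)+\|w\|_3^3\big).
\]
The higher terms are $O(\|w\|_3^4)$. So, as $\delta$ and $\|w\|_3$ tend to zero,
\begin{equation}\label{cubic}
A(w)=\tfrac12(1+o(1))\,{\cal E}(w)-\tfrac13(1+o(1))\,\kappa\|w\|_3^3 .
\end{equation}

Let $S=\inf{\cal E}(w)/\|w\|_3^2$, taken over summable $w\ge0$. For $d\ge6$ we
have $2d/(d-2)\le3$, and the lattice Sobolev inequality gives $S\ge c$. Then
$A(w)\ge c\|w\|_3^2$ on an $\ell^3$-ball whose radius does not depend on small
$\delta$. Every segment in (\ref{mm}) leaves this ball, so $I\ge c$ near $E_c$.
By Theorem 1, $I$ is non-decreasing, and the claim for $d\ge6$ follows.

For $d\le5$ we show that
\begin{equation}\label{S}
S\sim S_d\,(\det D)^{1/6}\,m^{2-d/3}.
\end{equation}
The trial functions $w_r=\phi(mD^{-1/2}r)$, with $\phi$ smooth, non-negative and
compactly supported, give the upper bound. In particular $S\to0$.

For the lower bound, let $\|w\|_3=1$ and ${\cal E}(w)\le2S$. Remove the Fourier
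modes with $|q|>\gamma$, where $\gamma$ is small and fixed, and call the result
$w'$. This lowers $\cal E$. It changes $w$ by $O(\sqrt S/\gamma)$ in $\ell^2$,
and hence in $\ell^3$. By (\ref{ext}), $\|\tilde w'\|_{L^3}\to1$. For
$|q|\le\gamma$ and small $\delta$, the symbol of $\cal E$ is at least
$(1-C\gamma^2)(m^2+q\cdot Dq)$. Apply the definition of $S_d$ to the rescaled
function $\tilde w'$ and let $\gamma\to0$. This proves (\ref{S}).

By (\ref{cubic}), $A\ge0$ for $\|w\|_3\le S/\kappa$, and
$A\ge(1-o(1))S^3/(6\kappa^2)$ for $\|w\|_3=S/\kappa$. On the other hand, take an
almost optimal $w$ for $S$, scaled to $\|w\|_3=2S/\kappa$. It has $A(w)<0$ and
$\max_sA(sw)\le(1+o(1))S^3/(6\kappa^2)$. So (\ref{mm}) gives
$I\sim S^3/(6\kappa^2)$. Together with (\ref{m4}) and (\ref{S}) this is
(\ref{edge}).\done

\pf{Proof of Theorem 3}Let $E=E_*-\eps$. Since $E_*>E_c$, both $b-\Sigma$ and
$E-\Sigma-v_+$ stay away from zero. By the Faber--Krahn inequality, $V_\eps$ is
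the least volume of a domain on which $-\nabla\cdot W\nabla$ has lowest Dirichlet
eigenvalue $\eps$. It is attained by an ellipsoid. Fix a small $\gamma>0$.

For the upper bound, take the lattice points of such an ellipsoid for the
eigenvalue $(1-2\gamma)\eps$, and raise $w$ uniformly on them. A smooth trial
function, multiplied by the plane wave of momentum $q_0$, shows that the
determinant vanishes before $\Sigma+w$ reaches $b-\gamma\eps$. Its logarithm is
never positive. So (\ref{mm}) and (\ref{jb}) give
$I\le(1+o(1))(1-2\gamma)^{-d/2}V_\eps(1-p)\log(1/\eps)$.

For the lower bound, take the ray through an instanton of least action. On it
choose the point $x=\Sigma+w$ at which the top eigenvalue of $K+x$ is
$E-\gamma\eps$. By Lemma 1, $I\ge A(w)$. Put
\[
\Omega=\{r:x_r>b-\eps^{1-\gamma}\},\qquad x'=\min(x,b-2\eps),\qquad
w'=x'-\Sigma .
\]
The difference $x-x'$ is supported in $\Omega$ and is at most $2\eps$, while
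$\|Q(x)\|=1/(\gamma\eps)$. Hence $A(w)\ge A(w')-|\Omega|\log(1+2/\gamma)$.

The Lieb--Thirring trace inequality \cite{LT} gives
$\Tr(\Gamma w')^k\le\Tr\Gamma^kw'^k=(\Gamma^k)_{00}\sum_rw_r'^k$. Summing the
logarithmic series, we get $A(w')\ge\sum_r\alpha(x'_r)$, where
\[
\alpha(y)=j(y)-j(\Sigma)+\int\log\frac{E-y-\lambda}{E-\Sigma-\lambda}\,
d\nu(\lambda)\ge j(y)-C,\qquad\Sigma\le y\le b-2\eps .
\]
Here we used that $\log(v_+-\lambda)$ is $\nu$-integrable. The derivative
$\alpha'$ has the sign of $-\Psi$. By convexity, $\alpha$ first increases from
$\alpha(\Sigma)=0$ and then possibly decreases. Since $\alpha(b-2\eps)>0$, it is
non-negative throughout. Therefore
\begin{equation}\label{vol}
I\ge|\Omega|\,\big(j(b-\eps^{1-\gamma})-C_\gamma\big).
\end{equation}

It remains to bound $|\Omega|$ from below, and we may assume
$|\Omega|\le2V_\eps$. The unit top eigenvector of $K+x$ satisfies
\[
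\la\psi,(v_+-K)\psi\ra+\la\psi,(b-x)\psi\ra=(1+\gamma)\eps .
\]
So its mass outside $\Omega$ is $O(\eps^\gamma)$. Shift its momentum by $q_0$ and
remove the modes with $|q|>\eps^{1/4}$, which carry mass $O(\eps^{1/2})$. The
continuum extension $\tilde\psi$ of the result has norm $1-o(1)$, and its energy
for $-\nabla\cdot W\nabla$ is at most $(1+\gamma+o(1))\eps$. By (\ref{ext}), its
mass outside $\Omega+[0,1]^d$ is at most some $\vartheta=o(1)$.

Now consider $(|\tilde\psi|-\vartheta^{1/4}\eps^{d/4})_+$. It has norm $1-o(1)$
and no larger energy. By Chebyshev's inequality it is non-zero on a set of volume
at most $|\Omega|+\vartheta^{1/2}\eps^{-d/2}$. The Faber--Krahn inequality gives
$|\Omega|\ge(1-o(1))(1+\gamma)^{-d/2}V_\eps$. Insert this and (\ref{jb}) into
(\ref{vol}), and let $\gamma\to0$.\done

\pf{Proof of Theorem 4}We need a Wegner estimate. Rotations do not move
eigenvalues monotonically, so we use second derivatives, as Erd\H os and Hasler
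did for random magnetic fields \cite{EH}. Let $H_\Lambda$ be the restriction of
$H$ to a cube with more than one site, and let $E$ stay in a bounded set. Take a
smooth convex $\Phi$ with $\Phi''\ge1$ on $[E-\eta,E+\eta]$ and
$|\Phi'|\le2\eta$.

For an antihermitian $Y$ of unit Hilbert--Schmidt norm, let $\partial$ be the
derivative along $u_r\mapsto e^{sY}u_r$. By Haar invariance,
$\E\,\partial^2\Tr\Phi(H_\Lambda)=0$. Second-order perturbation theory and the
convexity of $\Phi$ give
\[
\partial^2\Tr\Phi(H_\Lambda)\ge\Tr\Phi'(H_\Lambda)\,\partial^2H_\Lambda
+\sum_\psi\la\psi_r,[Y,f_r]\psi_r\ra^2,
\]
where $\psi$ runs over orthonormal eigenvectors with eigenvalues within $\eta$
of $E$. The first term is $O(\eta)$. Summed over an orthonormal basis of $Y$'s,
the squares give $2|\psi_r|^2|(f_r-x_r)\psi_r|^2$, with $x_r=x_r(\psi)$. This is
at least $c|(f_r-x_r)\psi_r|^4$. Hence
\[
\E\sum_\psi\sum_r|(f_r-x_r)\psi_r|^4\le Cn^2|\Lambda|\eta .
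\]
Except with probability $Cn^2|\Lambda|\eta^{1/3}$, every such $\psi$ thus has
$|(f_r-x_r)\psi_r|\le\eta^{1/6}$ at all sites. By the spacing assumption, each
$\psi_r$ then lies within $2e^n\eta^{1/6}$ of a multiple of an eigenvector of
$f_r$.

If such a $\psi$ exists, choose $r$ with $|\psi_r|\ge|\Lambda|^{-1/2}$ and write
down the eigenvalue equation at a neighbour of $r$. It shows that a unit
eigenvector of $f_r$ lies within $\theta=Ce^n\eta^{1/6}|\Lambda|^{1/2}$ of the
span of at most $2d$ eigenvectors belonging to other sites. The former is uniform
on the sphere and independent of the latter. For $n>2d$ this has probability at
most $n\theta^2$, for each of the at most $2d|\Lambda|n^{2d+1}$ choices. We
conclude that
\begin{equation}\label{weg}
\P\big(\operatorname{dist}(E,\operatorname{spec}H_\Lambda)\le\eta\big)
\le e^{Cn}|\Lambda|^2\eta^{1/3}.
\end{equation}

The multiscale theorem of von Dreifus and Klein \cite{vDK} gives pure point
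spectrum with exponentially decaying eigenfunctions near an energy $E_0$ under
two hypotheses. First, in a cube of side $L_0$ the Green's function at $E_0$
decays at a rate $m_0$ from the centre to the boundary, with probability at least
$1-L_0^{-p_1}$, where $p_1>d$. Second, for all sides $L\ge L_0$ and all $E$ near
$E_0$, the left side of (\ref{weg}) with $\eta=e^{-\sqrt L}$ is at most
$L^{-p_2}$, where $p_2$ is large in terms of $p_1$ and $d$. The side $L_0$ must
be large in terms of $d,m_0,p_1,p_2$. Their proof applies to matrix potentials,
with block norms in place of absolute values. The number $n$ enters only through
the number $nL^d$ of eigenvalues of a cube, and for $L_0\ge n$ this is absorbed
by increasing $p_2$.

We take $L_0=n^3$. The second hypothesis follows from (\ref{weg}) for every
$p_2$, once $n$ is large. For the first, pack $\Z^d$ with cubes of side $L_0$ as
in the proof of (\ref{ims}). Theorem 1 then shows that such a cube has an
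eigenvalue above $(E_c+E_1)/2$ with probability at most $e^{-cn}$. If it has
none, the Combes--Thomas estimate gives decay at all $E_0\ge E_1$, at a rate
independent of $n$.\done

All our asymptotic statements take $n\to\infty$ at a fixed energy first. They do
not cover energies which approach an edge as $n$ grows, where (\ref{edge})
suggests a window of width $n^{-4/(6-d)}$ for $d\le5$. Nor do they cover the
inner gaps of the CPA spectrum. There $\Gamma$ need not be positive, and the
convexity of (\ref{Psi}) is lost. Whether the localized solutions of the CPA
equation still count the states in such gaps is an open question.

\begin{thebibliography}{99}

\bibitem{LGP} I.M. Lifshitz, S.A. Gredeskul, and L.A. Pastur, {\it Introduction
to the Theory of Disordered Systems} (Wiley, New York, 1988)

\bibitem{DV} M.D. Donsker and S.R.S. Varadhan, Commun. Pure Appl. Math.
{\bf 28}, 525 (1975)

\bibitem{BK} M. Biskup and W. K\"onig, Ann. Probab. {\bf 29}, 636 (2001)

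\bibitem{HL} B.I. Halperin and M. Lax, Phys. Rev. {\bf 148}, 722 (1966);
J. Zittartz and J.S. Langer, Phys. Rev. {\bf 148}, 741 (1966)

\bibitem{NS1} P. Neu and R. Speicher, {\it Random matrix theory for CPA:
Generalization of Wegner's $n$-orbital model}, arXiv:cond-mat/9410063

\bibitem{NS2} P. Neu and R. Speicher, {\it Rigorous mean field model for CPA:
Anderson model with free random variables}, arXiv:cond-mat/9410064

\bibitem{Weg} F. Wegner, Phys. Rev. B {\bf 19}, 783 (1979)

\bibitem{LS} A. Lamacraft and B.D. Simons, {\it Superconductors with magnetic
impurities: Instantons and sub-gap states}, arXiv:cond-mat/0101080

\bibitem{Sod} S. Sodin, Ann. Math. {\bf 172}, 2223 (2010)

\bibitem{Fyo} Y.V. Fyodorov, {\it The $N$-channel white-noise Schr\"odinger
operator in all three Dyson classes. I}, arXiv:2611.21067

\bibitem{GM2} A. Guionnet and M. Ma\"\i da, Electron. J. Probab. {\bf 25},
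no. 14 (2020)

\bibitem{DGH} R. Ducatez, A. Guionnet, and J. Husson, arXiv:2403.05413

\bibitem{GHR} A. Guionnet, J. Husson, and J. Reker, arXiv:2610.25353

\bibitem{GH} A. Guionnet and J. Husson, Ann. Probab. {\bf 48}, 1436 (2020)

\bibitem{CDG} N.A. Cook, R. Ducatez, and A. Guionnet, {\it Full large deviation
principles for the largest eigenvalue of sub-Gaussian Wigner matrices},
preprint (2023)

\bibitem{GM1} A. Guionnet and M. Ma\"\i da, J. Funct. Anal. {\bf 222}, 435 (2005)

\bibitem{AR} A. Ambrosetti and P.H. Rabinowitz, J. Funct. Anal. {\bf 14}, 349
(1973); P.-L. Lions, Ann. Inst. H. Poincar\'e C {\bf 1}, 109 (1984)

\bibitem{Bia} P. Biane, Math. Z. {\bf 227}, 143 (1998); D. Voiculescu, Commun.
Math. Phys. {\bf 155}, 71 (1993)

\bibitem{VDN} D. Voiculescu, K. Dykema, and A. Nica, {\it Free Random Variables}
(AMS, Providence, 1992)

\bibitem{AW} M. Aizenman and S. Warzel, {\it Random Operators} (AMS, Providence,
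2015), Theorem 10.5

\bibitem{Voi} D. Voiculescu, Invent. Math. {\bf 104}, 201 (1991)

\bibitem{MM} E.S. Meckes and M.W. Meckes, Electron. Commun. Probab. {\bf 18},
no. 78 (2013)

\bibitem{LT} E.H. Lieb and W. Thirring, in {\it Studies in Mathematical Physics}
(Princeton University Press, 1976), p. 269

\bibitem{EH} L. Erd\H os and D. Hasler, Commun. Math. Phys. {\bf 309}, 507 (2012)

\bibitem{vDK} H. von Dreifus and A. Klein, Commun. Math. Phys. {\bf 124}, 285
(1989)

\end{thebibliography}
\end{document}
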